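# Beating the Additive Error $p_{\max}$ in Restricted Allocation Problems with a Size Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study makespan minimization and the Santa Claus problem under restricted assignment. Classical LP rounding solves both up to an additive error of $P$, the largest job size. The known multiplicative bounds for the configuration LP and its compact relaxations improve on this only when $P$ is close to the optimum. We ask what such relaxations achieve when all jobs may be much smaller than the optimum.

The answer depends on the second largest job size $Q$. We give a linear program of size $O(n^3)$ whose additive integrality gap is at most $(2P+Q)/3$, for both objectives and for arbitrary machine-dependent targets. If $Q\le(1-\gamma)P$ for a constant $\gamma>0$, we round it in polynomial time with error $(1-\gamma^2/24)P$. One proof covers both objectives.

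A size gap is necessary: with sizes $L-1$ and $L$, the configuration LP has additive gap $L-1$, which the assignment LP already guarantees. More generally, on instances with $Q\le(1-\gamma)P$, both our LP and the configuration LP have worst-case additive gap $(1-\Theta(\gamma))P$.

**Keywords and phrases** Linear programming, additive approximation, makespan, max-min, restricted assignment, local search

## 1 Introduction

A set $\mathcal J$ of jobs is to be distributed over a set $\mathcal M$ of machines. Job $j$ has size $p_j>0$ and must go to a machine in $\Gamma(j)\subseteq\mathcal M$. The load of a machine is the total size of its jobs. The Makespan objective asks for a small maximum load, and the Max-min objective for a large minimum load.

Let $P$ be the largest job size. Rounding the assignment LP gives a makespan of at most $\mathrm{OPT}+P$ [13] and a minimum load of at least $\mathrm{OPT}-P$ [5]. The stronger configuration LP has mainly been studied through its multiplicative gap [2, 16]. Jansen and Rohwedder [12] showed that the ratios $11/6$ (Makespan) and $4$ (Max-min) need only a small part of it. Their compact relaxation $\mathrm{LP}_r$ for a target $T$ treats jobs above $T/r$ integrally and all others fractionally. They ask which properties of the configuration LP matter, and whether the compact relaxation can be rounded efficiently.

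These results concern jobs that nearly fill a machine. The bound $11T/6$ is better than $T+P$ only if $P>5T/6$. Once $P\le T/r$, the relaxation $\mathrm{LP}_r$ is just the assignment LP. Giving every machine the same dedicated load therefore erases the improvement, although the problem is essentially unchanged.

In this paper we take up both questions for the additive error, which such a shift does not affect. The property of the configuration LP that we keep is that the *number* of largest jobs in a configuration is an integer. This saves a constant fraction of the difference between the two largest sizes, however large the targets are. In the worst case, the full configuration LP saves only a constant factor more.

The additive view also explains the analogies between the objectives observed in [12]. If jobs may require several machines, complementing an allocation turns one problem into the other and preserves the error.

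#### Notation

Let $n=|\mathcal J|+|\mathcal M|$. Jobs of size $P$ are *big* and form the set $\mathcal J_B$. All others are *small*. Let $Q$ be the largest size of a small job, or $0$ if there is none. For a vector $v$ we write $v(A)=\sum_{a\in A}v_a$. As in [12], a relation $\le(\ge)$ is read as $\le$ for Makespan and as $\ge$ for Max-min.

Each machine $i$ has a target $T_i$. An allocation has *error at most $\Delta$* if each machine $i$ has load at most $T_i+\Delta$ (Makespan) or at least $T_i-\Delta$ (Max-min). The *additive gap* of a relaxation is the worst case of the smallest achievable error, over instances and targets for which the relaxation is feasible. Algorithmic statements assume integer sizes and rational targets.

### 1.1 Linear programming relaxations

All relaxations have variables $x_{i,j}\in[0,1]$ with $x_{i,j}=0$ for $i\notin\Gamma(j)$ and $\sum_i x_{i,j}=1$. They differ in the constraint on $x_i=(x_{i,j})_{j\in\mathcal J}$.

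▶ **Definition 1** (Assignment LP). For every machine $i$, we require $p^Tx_i\le(\ge)\,T_i$.

Its additive gap is $P$ regardless of $Q$, as one big job spread over many machines shows.

▶ **Definition 2** (Configuration LP). For every machine $i$,
$$x_i\in\mathrm{conv}\{\chi\in\{0,1\}^{\mathcal J}: p^T\chi\le(\ge)\,T_i\}.$$

▶ **Definition 3** (Counting LP). For every machine $i$,
$$x_i\in\mathrm{conv}\{\chi\in[0,1]^{\mathcal J}: p^T\chi\le(\ge)\,T_i,\ \chi(\mathcal J_B)\in\mathbb Z\}.$$

The counting LP lies between the other two. Unlike $\mathrm{LP}_r$, it requires no individual job to be integral.

### 1.2 Other related work

For Makespan with two sizes $1$ and $\epsilon$, Svensson [16] bounded the gap of the configuration LP by $5/3+\epsilon$. Chakrabarty, Khanna and Li [8] obtained a ratio below $2$ in polynomial time. For Max-min, Davies, Rothvoss and Zhang [9] round a compact LP within $4+\epsilon$, and Boehmer and Huang [6] bound the gap of the configuration LP by $3.4$.

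Besides [12], the closest work is by Bamas et al. [4]. They relate matroid versions of the two-size problems by duality and obtain the ratios $1.75+\epsilon$ and $4+\epsilon$. Our complementation is an instance of that duality. All the guarantees just listed are multiplicative.

Without assignment restrictions, additive error $\epsilon P$ is achievable in polynomial time [7]. That algorithm also makes the number of jobs in a size class integral, though within a mixed-integer program. On unrelated machines, the configuration LP has gap $2$ [17], and the ratio $2$ is optimal under a variant of the Exponential Time Hypothesis [3].

Our local search descends from [11, 2, 16]. We take the amortization between two kinds of blocked machines from [16, 12], the matroid view of big jobs from [9], and lazy updates from [1]. Moving small jobs along shortest paths is in the spirit of [10].

### 1.3 Our contribution

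▶ **Theorem 4.** *The counting LP has a formulation with $O(n^3)$ variables and constraints.*

▶ **Theorem 5.** *For either objective, if the counting LP is feasible, then there is an allocation with error at most $(2P+Q)/3$.*

▶ **Theorem 6.** *Let $0<\gamma\le1$ and $Q\le(1-\gamma)P$. For either objective, if the counting LP is feasible, then an allocation with error at most $(1-\gamma^2/24)P$ can be found deterministically in time $n^{O(\gamma^{-4}\log(2/\gamma))}$ times a polynomial in the input length.*

Neither theorem restricts the targets or the number of distinct small sizes.

▶ **Theorem 7.** *For either objective there are instances of the following kinds, with a common target and $|\Gamma(j)|\le2$ for all jobs.*

1. *For all $0<Q<P$ and $\eta>0$: the counting LP is feasible, but every allocation has error at least $(P+Q)/2-\eta$.*
2. *For every integer $L\ge2$: the sizes are $L-1$ and $L$, and the configuration LP is feasible for the target $L^2$, but every allocation has error at least $L-1$.*

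For integer sizes and targets, rounding the assignment LP has error at most $P-1$. So the second bound is as large as possible.

▶ **Corollary 8.** *Consider instances with $Q\le(1-\gamma)P$, where $0<\gamma<1$. In units of $P$, the additive gap of the counting LP lies in $[1-\gamma/2,\,1-\gamma/3]$, and that of the configuration LP lies in $[1-2\gamma,\,1-\gamma/3]$.*

The last lower bound is trivial for $\gamma>1/2$. Otherwise it follows with $L=\lfloor1/\gamma\rfloor$. Binary search over a common integer target gives the next statement.

▶ **Corollary 9.** *For either objective, $\mathrm{OPT}$ can be estimated within $(2P+Q)/3$ in polynomial time. If $Q\le(1-\gamma)P$ for a fixed $\gamma>0$, an allocation within $(1-\gamma^2/24)P$ of $\mathrm{OPT}$ can be found in polynomial time.*

For example, if all sizes are powers of two, the estimate is within $5P/6$. The size gap can also be replaced by a bound on the number of sizes and on the target.

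▶ **Corollary 10.** *Consider instances with at most $q$ distinct sizes, either objective, and $r\ge1$.*

1. *If the configuration LP is feasible for a common target $T\le rP$, then some allocation has error at most $\big(1-\frac16(12r)^{1-q}\big)P$.*
2. *For fixed $q$ and $r$, there are $\delta>0$ and a polynomial-time algorithm that gets within $(1-\delta)P$ of $\mathrm{OPT}$ whenever $\mathrm{OPT}\le rP$.*

In particular, take Makespan instances with two sizes, both at most $1/r$ times the configuration LP optimum, for an integer $r\ge2$. By Corollary 10 and Theorem 7, their multiplicative gap is $1+1/r-\Theta(1/r^2)$. Corollary 10 is proved in Appendix A. Appendix B treats upper and lower targets simultaneously.

Both constants of [12] arise from Theorem 5. For Max-min, replace all sizes above $T/4$ by $T$. The error is then at most $3T/4$, which gives the ratio $4$. For Makespan with $P=T$ and $Q\le T/2$, we get $11/6$.

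Our results have three limits. The bound $11/6$ of [12] allows different sizes above $T/2$, and ours does not. Theorem 5 is non-constructive, and our polynomial-time saving is quadratic rather than linear in $\gamma$. Finally, we do not know whether the dependence on $q$ in Corollary 10 is necessary.

## 2 Compact linear program

**Proof of Theorem 4.** For every machine $i$ and $k\in\{0,\dots,|\mathcal J_B|\}$, introduce a variable $a_{i,k}$ and variables $y_{i,k,j}$ for $j\in\mathcal J$. The constraints are
$$\sum_k a_{i,k}=1,\qquad x_{i,j}=\sum_k y_{i,k,j},\qquad 0\le y_{i,k,j}\le a_{i,k},$$
$$\sum_{j\in\mathcal J_B}y_{i,k,j}=k\,a_{i,k},\qquad \sum_{j\in\mathcal J}p_jy_{i,k,j}\le(\ge)\,T_i\,a_{i,k}.$$
In a solution, each vector $(y_{i,k,j}/a_{i,k})_j$ with $a_{i,k}>0$ belongs to the set in Definition 3, and $x_i$ is their convex combination. Conversely, suppose $x_i$ is such a convex combination. Let $a_{i,k}$ be the total weight of its vectors with $\chi(\mathcal J_B)=k$, and let $(y_{i,k,j})_j$ be their weighted sum. ◀

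### 2.1 Equivalence of the objectives

We prove Theorems 5 and 6 in a larger model. Job $j$ has an integer *demand* $0\le d_j\le|\Gamma(j)|$, and copies of it must be placed on $d_j$ distinct machines of $\Gamma(j)$. The relaxations then require $\sum_i x_{i,j}=d_j$.

Let $\mathcal J_i=\{j:i\in\Gamma(j)\}$. The *complement* of an instance has the other objective, demands $|\Gamma(j)|-d_j$, and targets $p(\mathcal J_i)-T_i$.

▶ **Lemma 11.** *Complementation preserves the feasibility of each of the three relaxations. Replacing the job set of every machine $i$ by its complement in $\mathcal J_i$ is an error-preserving bijection between allocations.*

**Proof.** Every vector $\chi$ with positive weight in a representation of $x_i$ is supported on $\mathcal J_i$. Replace $x_{i,j}$ by $1-x_{i,j}$ and $\chi_j$ by $1-\chi_j$ for all $j\in\mathcal J_i$. This preserves the integrality conditions, meets the new demands, and negates the difference between load and target. The same holds for integral allocations. ◀

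It therefore suffices to treat Makespan with demands.

## 3 Lower bounds

**Proof of Theorem 7.** We first construct Makespan instances with individual targets and $|\Gamma(j)|=2$. Their complements again have unit demands, so Lemma 11 yields the Max-min instances. Targets are then equalized by adding *dedicated* jobs, which have only one allowed machine.

*Part 1.* Choose $k$ with $V=(2k+1)Q\ge2P$. Take $N$ pairs of machines, each sharing $2k+1$ jobs of size $Q$. Each of these $2N$ machines also shares one job of size $P$ with a hub machine. Let $f=(N+1)/(2N)$. The hub has target $(N-1)P$, and the other machines have target $T=V/2+fP$. Note that $P\le T\le V$.

In the fractional solution, the hub takes a fraction $1-f$ of each big job, which makes exactly $N-1$ big jobs. Every other machine combines two vectors:

- with weight $f$, its big job and a fraction $(T-P)/V$ of each of its small jobs;
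- with weight $1-f$, a fraction $T/V$ of each of its small jobs.

It thus takes half of each small job, and the counting LP is feasible.

In an allocation with error below $P$, the hub holds at most $N-1$ jobs. Hence both machines of some pair hold their big jobs. One of them also holds at least $k+1$ small jobs, and exceeds its target by at least
$$P+(k+1)Q-T=\frac{P+Q}2-\frac P{2N}.$$
Choose $N$ large and use dedicated jobs of size at most $Q$.

*Part 2.* Take a hub with target $L(L-1)$ and $L$ copies of the following gadget. It has machines $w,g,s$ with targets $L^2$, $L$ and $(L-1)^2$. Machine $w$ shares

- one job of size $L$ with the hub,
- $L$ *long* jobs of size $L$ with $g$, and
- $L$ *short* jobs of size $L-1$ with $s$.

In the fractional solution, $w$ takes all long jobs with probability $1-1/L$. Otherwise it takes the hub job and all short jobs. Machine $g$ takes one uniformly random long job. Machine $s$ and the hub each take all their jobs except a uniformly random one. Every configuration meets its target exactly, and every job is covered once.

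Suppose an allocation has error below $L-1$. Then the hub holds at most $L-1$ jobs, so some $w$ holds its hub job. In that gadget, $g$ holds at most one long job and $s$ at most $L-1$ short jobs. The load of $w$ is therefore at least
$$L+(L-1)L+(L-1)=L^2+L-1,$$
a contradiction.

To raise all targets to $L^2$, the hub, $g$ and $s$ need dedicated loads $L$, $L(L-1)$ and $L+(L-1)$. In the complement, $w$ again has target $L^2$, and the required loads are $L(L-1)$, $L$ and $L+(L-1)^2$. All of these are sums of the two sizes. ◀

## 4 Proof of integrality gap

Consider Makespan with demands, scaled so that $P=1$. Let all small sizes be at most $\beta=1-\gamma$. Fix a solution $x$ of the counting LP and define
$$k_i=\lfloor x_i(\mathcal J_B)\rfloor,\qquad f_i=x_i(\mathcal J_B)-k_i,\qquad c_i=T_i-k_i.$$
The fractional load of small jobs on $i$ is at most $c_i-f_i$.

**Big jobs.** The vectors that count the big jobs on each machine in an allocation are the integer points of a polymatroid base polytope, with rank function $X\mapsto\sum_{j\in\mathcal J_B}\min\{d_j,|\Gamma(j)\cap X|\}$. This polytope contains $(k_i+f_i)_i$. Its intersection with the box $\prod_i[k_i,k_i+1]$ is a translate of the base polytope of a matroid on $\mathcal M$ (see [14, Chapter 44]).

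A set $U$ is a basis of this matroid exactly if the big jobs can be allocated with $k_i+1$ on each $i\in U$ and $k_i$ on every other machine. Such an allocation, and the rank function $\mathrm{rk}$, can be computed by network flows. Since $f$ lies in the base polytope, every $X\subseteq\mathcal M$ satisfies
$$f(\mathcal M\setminus\mathrm{span}(X))\ge\mathrm{rk}(\mathcal M)-\mathrm{rk}(X).\tag{1}$$

**Small jobs.** Fix $0<\epsilon\le\gamma/3$. A *state* $(\sigma,U)$ consists of an allocation $\sigma$ of all small jobs and a set $U\subseteq\mathcal M$. Let $s_i$ be the load of $i$ under $\sigma$. The state is *good* if $s_i\le u_i$ for all $i$, where
$$u_i=\begin{cases}c_i-\epsilon&\text{if } i\in U,\\ c_i+1-\epsilon&\text{otherwise.}\end{cases}\tag{2}$$
If $U$ contains a basis, a good state yields an allocation of all jobs with error at most $1-\epsilon$.

A good state with $U=\emptyset$ comes from the standard rounding [15]. Order the small jobs by nonincreasing size. By integrality of flows, they can be allocated so that each machine receives from each prefix at most the ceiling of its fractional number of jobs in that prefix. Summation by parts gives $s_i\le c_i+\beta\le c_i+1-\epsilon$.

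Our task is to increase $\mathrm{rk}(U)$ while keeping the state good.

### 4.1 Criterion for infeasibility

Machine $i$ is *vacant* for a small job $j$ if $i\in\Gamma(j)$ and $i$ holds no copy of $j$. For $C\subseteq\mathcal M$, a small job is *$C$-stuck* if all its vacant machines lie in $C$. Let $s_i(C)$ be the total size of the $C$-stuck jobs on $i$. The set $C$ is *closed* if every small job with a copy in $C$ is $C$-stuck. Finally, let
$$\mathrm{room}(C)=\sum_{i\in C}(c_i-s_i).$$

The following inequality is our only use of the counting constraint.

▶ **Lemma 12.** *Let $0<\kappa<1$, let $C$ be closed, and let $Z\subseteq\mathcal M\setminus C$ satisfy $s_i(C)>c_i-\kappa$ for all $i\in Z$. Then*
$$(1-\kappa)\,f(C\cup Z)\le\mathrm{room}(C).$$

**Proof.** For each machine let
$$\delta_i=s_i(C)-\sum_{j\ C\text{-stuck}}p_jx_{i,j}.$$
Both $\sigma$ and $x$ meet the demands exactly, so $\sum_i\delta_i=0$. For $i\in C$ we have $s_i(C)=s_i$, and hence $\delta_i\ge s_i-c_i+f_i$. A machine $i\notin C$ holds every $C$-stuck job that is allowed on it, so $\delta_i\ge0$.

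Now let $i\in Z$, and let $S$ be its set of $C$-stuck jobs. Write $x_i$ as the expectation of a random vector $\chi$ from Definition 3. Then $\nu=\chi(\mathcal J_B)-k_i$ is an integer with expectation $f_i$. We claim that always
$$\sum_{j\in S}p_j\chi_j\le p(S)-(1-\kappa)\nu.$$
For $\nu\le0$ this holds because $\chi_j\le1$. For $\nu\ge1$, the left side is at most
$$c_i-\nu<p(S)+\kappa-\nu\le p(S)-(1-\kappa)\nu.$$
Taking expectations gives $\delta_i\ge(1-\kappa)f_i$. The lemma follows by summing over all machines. ◀

### 4.2 Local search algorithm

The basic operation tries to make space on a set $A$ of machines. Its input consists of

- an allocation of the small jobs and a closed set $C$;
- capacities $u_i\ge s_i$ for the machines $i\notin C$;
- a set $A\subseteq\mathcal M\setminus C$ and a number $\theta>0$.

A machine is *full* if $s_i>u_i-\beta$. The *move graph* has the small jobs and the machines outside $C$ as vertices. It has an arc $i\to j$ if $i$ holds $j$, and an arc $j\to i$ if $i$ is vacant for $j$.

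**Algorithm 1** $\mathrm{Drain}(C,A,\theta)$

1. Set $B\leftarrow A$.
2. *Promote* each $a\in B$ with $s_a\le c_a-\theta$: remove it from $B$ and set $u_a\leftarrow c_a-\theta$.
3. Let $K$ be the set of machines reachable from $B$ in the move graph, including $B$. If all machines of $K\setminus B$ are full, return $(B,K)$.
4. Take a shortest path from $B$ to a machine outside $B$ that is not full. If it ends in $i'\to j\to i$, move $j$ from $i'$ to $i$. Go to step 2.

With the capacities (2) and $\theta=\epsilon$, promoting a machine outside $U$ amounts to adding it to $U$.

▶ **Lemma 13.** *Drain runs in polynomial time, respects the capacities, and has the following properties.*

1. *The jobs on $C$ do not change, and closed subsets of $C$ stay closed.*
2. *At the end, $C\cup K$ is closed, the machines of $K\setminus B$ are full, and $s_a>c_a-\theta$ for all $a\in B$.*
3. *If $C'\supseteq C\cup A$ is closed at the start, then $K\subseteq C'$.*
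4. *If $A=\{a\}$, initially $s_a(C)\le c_a-\theta$, and $a$ is not promoted, then $|K|\ge2$.*

**Proof.** A move reverses two arcs of a shortest path from $B$, and $B$ only shrinks. Distances from $B$ therefore never decrease. Between two moves of $j$ onto the same machine $i$, the job must leave $i$, so its distance grows by at least two. Hence there are $O(n^3)$ moves. Only machines that are not full receive jobs, so the capacities are respected.

No $C$-stuck job is moved, and no job is moved into $C$. This gives Property 1. Property 2 follows from the stopping rule. For Property 3, all machines reachable from $B$ lie in $C'$, and a move within $C'$ keeps $C'$ closed.

For Property 4, note that a moved job is not $C$-stuck either before or after the move, and that $a$ receives no job. So at the end $s_a(C)\le c_a-\theta<s_a$. Some job on $a$ then has a vacant machine outside $C$, and this machine lies in $K\setminus\{a\}$. ◀

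### 4.3 Analysis

**Proof of Theorem 5.** Let $\beta=Q$ and $\epsilon=\gamma/3$, so that $1-\epsilon=(2+Q)/3$. Consider good states with $U$ independent and $|U|$ maximum. Suppose toward a contradiction that $|U|<\mathrm{rk}(\mathcal M)$.

A *candidate* for a closed set $C$ is a machine $a\notin C\cup\mathrm{span}(U\setminus C)$ with $s_a(C)\le c_a-\epsilon$. In particular, $a\notin U$.

A *chain* is a possibly empty list $(a_1,K_1),\dots,(a_\ell,K_\ell)$ with disjoint machine sets $K_t$. Writing $C_t=K_1\cup\dots\cup K_t$ and $C_0=\emptyset$, we require for each $t$ that

- $C_t$ is closed;
- $a_t\in K_t$ is a candidate for $C_{t-1}$, and $s_{a_t}>c_{a_t}-\epsilon$;
- $K_t\setminus\{a_t\}$ is nonempty and consists of full machines.

There are finitely many states and chains. Choose them so that
$$(|U\cap K_1|,\dots,|U\cap K_\ell|,\infty)$$
is lexicographically minimal, and let $C=C_\ell$.

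▶ **Fact 14.** *There is a candidate for $C$.*

Let $S=C\setminus\{a_1,\dots,a_\ell\}$. Then $|S|\ge\ell$ and $U\cap C\subseteq S$. A full machine has $c_i-s_i<\mathbf 1_{i\in U}-(\gamma-\epsilon)$, and $\gamma-\epsilon=2\epsilon$. Hence
$$\mathrm{room}(C)\le|U\cap C|-2\epsilon|S|+\epsilon\ell\le(1-\epsilon)|U\cap C|.$$
If there were no candidate, Lemma 12 with $\kappa=\epsilon$ would give $f(\mathcal M\setminus\mathrm{span}(U\setminus C))\le|U\cap C|$. By (1), however, this quantity is at least $|U\cap C|+1$. This proves Fact 14.

Take a candidate $a$ and run $\mathrm{Drain}(C,\{a\},\epsilon)$. If $a$ is not promoted, Lemma 13 allows us to append $(a,K)$ to the chain, contradicting minimality.

So $a$ is promoted, and we have a good state with the set $U\cup\{a\}$. By the maximality of $|U|$, this set contains a unique circuit. The circuit meets $C$, since $a\notin\mathrm{span}(U\setminus C)$. Let $K_t$ be the first set that it meets, and let $i\in K_t$ lie on the circuit. Replace $U$ by $(U\cup\{a\})\setminus\{i\}$. The state is good, and $U$ is independent of the same size as before.

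The circuit avoids $C_{t-1}$, so $\mathrm{span}(U\setminus C_{t'})$ is unchanged for every $t'<t$. No job with a copy in $C$ has moved. Thus the first $t-1$ pairs still form a chain, $C_t$ is still closed, and $a_t$ is a candidate for $C_{t-1}$.

Now run $\mathrm{Drain}(C_{t-1},\{a_t\},\epsilon)$. If $a_t$ is not promoted, we obtain a new $t$-th pair whose set is contained in the old $K_t$, by Property 3. This set has fewer members of $U$ than $K_t$ had originally, because $i$ has left $U$ and every machine that entered $U$ lies outside $C_t$. The earlier entries of the vector are unchanged, which contradicts minimality.

If $a_t$ is promoted, repeat the exchange with $a_t$ and $C_{t-1}$ in place of $a$ and $C$. The index decreases with each repetition. Eventually a candidate for $C_0=\emptyset$ is promoted. It lies outside $\mathrm{span}(U)$, which contradicts the maximality of $|U|$. ◀

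## 5 Rounding in polynomial time

To prove Theorem 6, we handle many candidates at once and postpone exchanges until many are possible. The difficulty is that candidates in one batch might all be blocked by the same few machines. We prevent this by first testing the batch on a copy of the allocation, in which the members of $U$ outside the closed set are ignored.

Set
$$\kappa=\gamma/3,\qquad\epsilon=\gamma^2/24,\qquad\mu=\epsilon/8.$$
We describe a *phase*, which starts from a good state with $\mathrm{rk}(U)<\mathrm{rk}(\mathcal M)$ and ends once $\mathrm{rk}(U)$ has increased. The set $U$ may now be dependent. At most $n$ phases are needed.

### 5.1 Lazy local search

A phase maintains a list of *layers* $(B_1,K_1),\dots,(B_\ell,K_\ell)$, which is initially empty. The sets $K_t$ are disjoint, and each $C_t=K_1\cup\dots\cup K_t$ is closed. We have $B_t\subseteq K_t\setminus U$ and $s_a>c_a-\epsilon$ for all $a\in B_t$. The machines of $S_t=K_t\setminus B_t$ are full. Define
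$$w_t=|B_t|+|U\cap K_t|,\qquad N_t=1+w_1+\dots+w_t,$$
$$e_t=|U\cap K_t|-\big(\mathrm{rk}(U\setminus C_{t-1})-\mathrm{rk}(U\setminus C_t)\big).$$
Here $e_t\ge0$ is the number of machines of $K_t$ that can be deleted from $U$ without changing $\mathrm{span}(U\setminus C_{t-1})$. Telescoping gives
$$e_1+\dots+e_t=|U\cap C_t|-\mathrm{rk}(U)+\mathrm{rk}(U\setminus C_t).\tag{3}$$

**Algorithm 2** One phase

While $\mathrm{rk}(U)$ has not increased, do the following.

1. **(Collapse)** If $e_t>\mu w_t$ for some $t$:
   1. Discard all layers after $t$.
   2. Delete $e_t$ machines of $K_t$ from $U$, preserving $\mathrm{span}(U\setminus C_{t-1})$.
   3. Replace layer $t$ by the result of $\mathrm{Drain}(C_{t-1},B_t,\epsilon)$, adding promoted machines to $U$.
2. **(Build)** Otherwise:
   1. Let $\tau$ be a copy of $\sigma$, with capacity $c_i+1$ for every $i\notin C_\ell$. Set $D\leftarrow C_\ell$ and $A\leftarrow\emptyset$.
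   2. While some $a\notin D\cup\mathrm{span}((U\setminus C_\ell)\cup A)$ has $s_a(D)\le c_a-\kappa$ in $\tau$, run $\mathrm{Drain}(D,\{a\},\kappa)$ on $\tau$. If $a$ is promoted, add it to $A$. If not, add the returned set $K$ to $D$.
   3. Run $\mathrm{Drain}(C_\ell,A,\epsilon)$ on $\sigma$, adding promoted machines to $U$. Append the result as a new layer.

Each iteration takes polynomial time. By Lemma 13, it keeps the state good and preserves the properties of the layers.

Let $A_t$ and $\tau_t$ be the final values of $A$ and $\tau$ in the build step that created layer $t$. Then $B_t\subseteq A_t$. As long as layer $t$ exists:

- the earlier layers, the jobs on $C_{t-1}$, and the set $U\cap C_{t-1}$ do not change;
- $\mathrm{span}(U\setminus C_{t-1})$ can only grow.

### 5.2 Analysis

▶ **Lemma 15.** *Every layer satisfies $\mathrm{room}(K_t)\le(1-\kappa)|U\cap K_t|-\epsilon w_t$.*

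**Proof.** Since $C_t$ is closed, a small job with a copy in $C_t$ occupies all its allowed machines outside $C_t$. So no allocation places fewer copies of any small job in $C_t$ than $\sigma$ does. The allocations $\sigma$ and $\tau_t$ agree on $C_{t-1}$. Hence the total load of $K_t$ in $\sigma$ is at most that in $\tau_t$.

In $\sigma$, the loads are at least $c_i-1$ on $S_t$ and at least $c_i-\epsilon$ on $B_t$. In $\tau_t$, they are at most $c_i+1$ on $S_t$ and at most $c_i-\kappa$ on $B_t$. Therefore $(\kappa-\epsilon)|B_t|\le2|S_t|$. As $\kappa-\epsilon\ge7\gamma/24$, we get $|B_t|\le7|S_t|/\gamma$, and so
$$w_t\le|K_t|\le8|S_t|/\gamma.$$
In particular, $\frac23\gamma|S_t|\ge2\epsilon|K_t|$. Also $\frac13\gamma|S_t|\ge\kappa|U\cap K_t|$, because $U\cap K_t\subseteq S_t$. We conclude that
$$\begin{aligned}\mathrm{room}(K_t)&\le|U\cap K_t|-(\gamma-\epsilon)|S_t|+\epsilon|B_t|\\&=|U\cap K_t|-\gamma|S_t|+\epsilon|K_t|\\&\le(1-\kappa)|U\cap K_t|-\epsilon w_t.\end{aligned}$$
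◀

▶ **Lemma 16.** *A build step finds a set $A$ with $|A|\ge2\mu N_\ell$.*

**Proof.** We evaluate room in the final allocation $\tau$, which agrees with $\sigma$ on $C=C_\ell$.

Consider a set $K$ that was added to $D$ when a machine $a$ was not promoted. Neither its jobs nor $A\cap K$ change afterwards. Machine $a$ has room less than $\kappa$, and the other machines of $K$ are full. Those outside $A$ have room less than $-\gamma$. Those in $A$ have room less than $\kappa+\beta=1-(\gamma-\kappa)$. By Property 4 we have $|K|\ge2$, so
$$\mathrm{room}(K)\le|A\cap K|+\kappa-(\gamma-\kappa)(|K|-1)\le|A\cap K|.$$
Together with Lemma 15, this gives
$$\mathrm{room}(D)\le(1-\kappa)|U\cap C|-\epsilon(N_\ell-1)+|A|.\tag{4}$$

Let $Y=\mathcal M\setminus\mathrm{span}((U\setminus C)\cup A)$ and $E=e_1+\dots+e_\ell$. By (1), (3) and $\mathrm{rk}(U)<\mathrm{rk}(\mathcal M)$,
$$f(Y)\ge1+|U\cap C|-E-|A|.\tag{5}$$
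The loop has ended, so every $i\in Y\setminus D$ has $s_i(D)>c_i-\kappa$. Lemma 12 yields $(1-\kappa)f(Y)\le\mathrm{room}(D)$. No layer can be collapsed, so $E\le\mu(N_\ell-1)$. Combining this with (4) and (5), we obtain
$$2|A|\ge(1-\kappa)+(\epsilon-\mu)(N_\ell-1)\ge\epsilon N_\ell/2=4\mu N_\ell.$$
◀

▶ **Lemma 17.** *At the start of a build step, $w_t\ge\mu N_{t-1}$ for every layer $t$.*

**Proof.** When $A_t$ was chosen, it was independent in the matroid obtained by contracting $U\setminus C_{t-1}$. Since then, every machine of $A_t\setminus B_t$ has been promoted, and it has remained in $\mathrm{span}(U\setminus C_{t-1})$. So $\mathrm{rk}(U\setminus C_{t-1})$ has grown by at least $|A_t\setminus B_t|$.

The quantities $\mathrm{rk}(U)$, $|U\cap C_{t-1}|$ and $N_{t-1}$ have not changed. The sum $e_1+\dots+e_{t-1}$ was nonnegative, so by (3) it is now at least $|A_t\setminus B_t|$. It is also at most $\mu N_{t-1}$, since no layer can be collapsed. Lemma 16 now gives
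$$w_t\ge|B_t|\ge|A_t|-\mu N_{t-1}\ge\mu N_{t-1}.$$
◀

**Proof of Theorem 6.** It remains to bound the number of iterations in a phase. At the start of a build step, all $w_t$ are positive integers by Lemma 17. Define the *signature*
$$(v_1,\dots,v_\ell,\infty),\qquad v_t=\lfloor\log_{1+\mu}w_t\rfloor.$$

We claim that it decreases lexicographically from one build step to the next. Suppose first that none of the first $\ell$ layers is collapsed in between. Then these layers stay the same, and $\infty$ is replaced by a finite entry.

Otherwise, let $t$ be the smallest index that is collapsed. The earlier layers do not change. By Property 3, a collapse cannot enlarge $K_t$, and the machines it adds to $U$ were already counted in $B_t$. So it decreases $w_t$ by at least $e_t>\mu w_t$, and $v_t$ drops by at least one. This proves the claim.

Let $H=\lceil\log_{1+\mu}(n+1)\rceil$ and $h=\lceil\log_{1+\mu}(1/\mu)\rceil$. Lemma 17 gives $N_t\ge(1+\mu)N_{t-1}$, so $\ell\le H$. It also gives $w_{t+1}\ge\mu w_t$, so $v_{t+1}\ge v_t-h$. The numbers $v_t+(h+1)t$ are therefore strictly increasing and lie in $\{1,\dots,(h+2)H\}$. They determine the signature, so the number of signatures is at most
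$$2^{(h+2)H}=n^{O(\mu^{-2}\log(1/\mu))}=n^{O(\gamma^{-4}\log(2/\gamma))}.$$
Each collapse decreases $\sum_t w_t\le n$, so at most $n$ collapses occur in a row.

After the last phase, $U$ contains a basis. Allocating the big jobs according to this basis gives error at most $1-\epsilon=1-\gamma^2/24$. Lemma 11 transfers the result to Max-min. ◀

## References

1. C. Annamalai, C. Kalaitzis, and O. Svensson. Combinatorial algorithm for restricted max-min fair allocation. *ACM Trans. Algorithms*, 13(3), 2017.
2. A. Asadpour, U. Feige, and A. Saberi. Santa Claus meets hypergraph matchings. *ACM Trans. Algorithms*, 8(3), 2012.
3. Y. Azar, D. Panigrahi, and O. Vardi. Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711, 2026.
4. É. Bamas, A. Lindermayr, N. Megow, L. Rohwedder, and J. Schlöter. Santa Claus meets makespan and matroids: Algorithms and reductions. In *SODA*, 2024. arXiv:2307.08453.
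5. I. Bezáková and V. Dani. Allocating indivisible goods. *SIGecom Exchanges*, 5(3):11–18, 2005.
6. K. Boehmer and C.-C. Huang. Integrality gap of 3.4 for Santa Claus: A topology-based analysis. arXiv:2611.15392, 2026.
7. M. Buchem, L. Rohwedder, T. Vredeveld, and A. Wiese. Additive approximation schemes for load balancing problems. In *ICALP*, 2021. arXiv:2007.09333.
8. D. Chakrabarty, S. Khanna, and S. Li. On $(1,\epsilon)$-restricted assignment makespan minimization. In *SODA*, 2015.
9. S. Davies, T. Rothvoss, and Y. Zhang. A tale of Santa Claus, hypergraphs and matroids. In *SODA*, 2020.
10. M. Gairing, B. Monien, and A. Woclaw. A faster combinatorial approximation algorithm for scheduling unrelated parallel machines. *Theor. Comput. Sci.*, 380:87–99, 2007.
11. P. E. Haxell. A condition for matchability in hypergraphs. *Graphs Combin.*, 11:245–248, 1995.
12. K. Jansen and L. Rohwedder. Compact LP relaxations for allocation problems. In *SOSA*, 2018. doi:10.4230/OASIcs.SOSA.2018.11.
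13. J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 46:259–271, 1990.
14. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
15. D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.*, 62:461–474, 1993.
16. O. Svensson. Santa Claus schedules jobs on unrelated machines. *SIAM J. Comput.*, 41(5):1318–1341, 2012.
17. J. Verschae and A. Wiese. On the configuration-LP for scheduling on unrelated machines. *J. Scheduling*, 17(4):371–383, 2014.

## A Few job sizes

**Proof of Corollary 10.** Scale so that $P=1$, and assume that there are exactly $q$ sizes. Write them as $1-z_1>\dots>1-z_q$, where $z_1=0$, and put $z_{q+1}=1$.

For an index $t$ with $z_t\le1/2$, let $I_t$ be the instance in which the $t$ largest sizes are raised to $1$. Its second largest size is $1-z_{t+1}$. Raising the sizes multiplies any load by a factor between $1$ and $1/(1-z_t)$. For a target $T\le r$ we therefore lose at most $2rz_t$ by passing to $I_t$:

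- For Makespan, a solution of the configuration LP, or an allocation, for the target $T$ becomes one for the target $T+2rz_t$.
- For Max-min, it remains one for $T$. A load of at least $T'\le r$ in $I_t$ corresponds to an original load of at least $T'-rz_t$.

For Part 1, take the largest $t\le q$ with $12rz_t\le z_{t+1}$. It exists because $z_1=0$. By maximality, $z_{t+1}\ge(12r)^{1-q}$. Applying Theorem 5 to $I_t$ gives error at most
$$1-z_{t+1}/3+2rz_t\le1-z_{t+1}/6.$$

For Part 2, take the largest $t\le q$ with $96rz_t\le z_{t+1}^2$. By maximality, $z_{t+1}$ is at least a positive constant that depends only on $q$ and $r$. Applying Corollary 9 to $I_t$ with $\gamma=z_{t+1}$ gives an allocation whose value differs from $\mathrm{OPT}$ by at most
$$1-z_{t+1}^2/24+2rz_t\le1-z_{t+1}^2/48.$$
◀

## B Upper and lower targets

▶ **Corollary 18.** *Suppose the counting LP is feasible for Max-min targets $T_i^-$ and, separately, for Makespan targets $T_i^+\ge T_i^-$. Let $\Delta=(2P+Q)/3$. Then a single allocation gives every machine $i$ a load in $[T_i^--\Delta,\;T_i^++\Delta]$. If $Q\le(1-\gamma)P$ for a fixed $\gamma>0$, such an allocation can be found in polynomial time with $\Delta=(1-\gamma^2/24)P$.*

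**Proof.** By Theorem 5 or 6, there are allocations $\sigma^+$ and $\sigma^-$ that satisfy the upper and the lower bounds, respectively. Start from $\sigma^+$. While some machine $i$ has load below $T_i^--\Delta$, it lacks a job that $\sigma^-$ assigns to it. Move that job to $i$.

The new load of $i$ is below $T_i^--\Delta+P\le T_i^++\Delta$, since $2\Delta\ge P$. So the upper bounds are maintained. Each job moves at most once, and at the end all lower bounds hold. ◀
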